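# Closure under Squares and the Compilability of Planning with OWL 2 Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logic ontologies can act as open-world state constraints in classical planning, and several Horn logics are known to compile into PDDL. Here we replace the Horn syntax by a semantic condition. An ontology is *square-closed* if the direct square of each of its models with at least three elements is again a model. We show that, for every square-closed ontology in $\mathcal{SROIQ}$, the logic underlying OWL 2, all unions of conjunctive queries are rewritable into Datalog with stratified negation. Planning tasks over it therefore compile into PDDL with plan size preserved exactly, although we give no general bound on the size of the domain. The condition is decidable, and it covers every $\mathcal{SROIQ}$ ontology that is equivalent to a first-order Horn sentence. We prove the converse for ontologies that consist of Horn axioms and disjunctive existential rules, which include all ontologies in normal form. Without the unique name assumption, such an ontology is either square-closed or has a coNP-hard query that is not rewritable. In the latter case, no compilation of any size preserves plan size polynomially unless P = NP. Finally, square-closed ontologies in the normal form of Horn-$\mathcal{ALCHOIQ}$, extended with disjunctions and at-most restrictions, have rewritings of polynomial size.

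## 1 Introduction

In classical planning, an agent looks for a sequence of actions that leads from a known initial state to a goal. The standard language PDDL treats each state as a complete description of the world. This is inconvenient when states are subject to general constraints that also concern unknown facts and unnamed objects. *Explicit-input knowledge and action bases (eKABs)* address this by pairing every state with a description logic (DL) ontology (Calvanese et al. 2016). Actions modify the state, and their conditions are queries about what the state and the ontology entail.

To solve eKABs with existing planners, one compiles the ontology away. Calvanese et al. (2016) did so for DL-Lite. Borgwardt et al. (2022) gave a generic compilation into PDDL with derived predicates, which applies whenever the queries are rewritable into Datalog with stratified negation (Datalog$^\neg$). They obtained polynomial rewritings for Horn-$\mathcal{ALCHOIQ}$ and a conditional superpolynomial lower bound for Horn-$\mathcal{SROIQ}$. Later work changed the semantics of effects (Borgwardt, Nhu, and Röger 2025), or handled non-Horn ontologies by reasoning about each task separately (John and Koopmann 2024).

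This paper asks which OWL 2 ontologies can be compiled at all. The results above leave two gaps. First, Horn DLs are defined by grammars, and these miss ontologies that are Horn in the sense of first-order logic. Jung et al. (2019) showed this already for $\mathcal{ALC}$, with axioms such as
$$\exists \mathsf{part}.\top\sqcap\forall \mathsf{part}.\mathsf{Checked}\sqsubseteq \mathsf{Safe}. \tag{1}$$
Second, it is not known whether the generic compilation misses compilable ontologies that use nominals, counting and role chains. We address both questions with one condition: closure of the models under $\mathcal I\mapsto\mathcal I\times\mathcal I$.

Our first contribution is that every square-closed $\mathcal{SROIQ}$ ontology is Datalog$^\neg$-rewritable (Theorem 1). There is no restriction on the shape or depth of its axioms, and queries may use transitive roles and role chains. In particular, every Horn fragment of $\mathcal{SROIQ}$ is compilable, however it is defined. If all models are closed under squares, we can also compute finitely many Horn-$\mathcal{SROIQ}$ ontologies that jointly give the same answers (Theorem 2). Square-closure is decidable (Theorem 3). For the normal form of Borgwardt et al., extended with disjunctions and at-most restrictions, it yields polynomial rewritings (Theorem 4).

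We then prove a converse for *overt* ontologies, in which every axiom is Horn or amounts to disjunctive existential rules. All normalized ontologies are overt. Under the OWL semantics, which has no unique name assumption, an overt ontology is rewritable iff it is square-closed. If P ≠ NP, the same condition characterizes compilability with polynomially preserved plan size (Corollary 2). For these ontologies, the generic compilation therefore applies whenever any such compilation exists.

The closest earlier results classify single ontologies by their data complexity. Lutz and Wolter (2017) proved PTime/coNP dichotomies for $\mathcal{ALCI}$ and for $\mathcal{ALCFI}$ of depth one. They also showed that unrestricted $\mathcal{ALCF}$ has no such dichotomy unless P = NP, so some restriction like overtness is needed. Hernich et al. (2017) extended the dichotomies to $\mathcal{ALCHIQ}$ of depth one and to guarded logics, and Hernich et al. (2018) related tractability to Horn-rewritability. These works use standard names and rely on invariance under disjoint unions, and they cover neither nominals nor role chains. Our dichotomy covers both, but it is incomparable with theirs, since not every axiom of depth one is overt.

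Several ingredients are borrowed. The link between products and the choice of one disjunct goes back to McKinsey (1943). Deriving hardness from an entailed disjunction is due to Schaerf (1993) and Lutz and Wolter (2017). Propagating sets of types is a form of arc consistency (Dalmau and Pearson 1999), and our hubs resemble the new nominals of Ortiz, Rudolph, and Šimkus (2010) and Carral, Dragoste, and Krötzsch (2018). The main new step is a canonical model construction that uses only the multiplication of types and respects counting, inverses and nominals together.

## 2 Preliminaries

**Description Logics.** We use $\mathcal{SROIQ}$ (Horrocks, Kutz, and Sattler 2006) without the universal role. A *role* is a role name $r$ or its inverse $r^-$. A *TBox* is a finite set of concept inclusions $C\sqsubseteq D$, role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$, and disjointness axioms for simple roles. A role name and its inverse are *non-simple* if the name is implied, through role inclusions, by a chain of length at least two.

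We require the usual regularity condition. There is a strict order on role names such that every inclusion into a non-simple $r$ has one of the forms
$$r\circ r\sqsubseteq r,\qquad r^-\sqsubseteq r,\qquad w\sqsubseteq r,\qquad w\circ r\sqsubseteq r,\qquad r\circ w\sqsubseteq r,$$
where $w$ is a chain of smaller roles.

*Atomic concepts* are concept names, nominals $\{a\}$, and $\exists s.\mathsf{Self}$ for simple $s$. Concepts are built from these and $\top$ by $\neg$, $\sqcap$, $\exists r.C$, and ${\ge}n\,s.C$ for simple $s$. The other constructors are abbreviations. As in OWL, two constants may denote the same element. An interpretation is *large* if it has at least three elements.

**Horn Sentences and Rules.** The *direct product* of interpretations has the Cartesian product as its domain. Constants are interpreted coordinatewise, and an atom holds if it holds in every coordinate. We write $\mathcal I^n$ and $\mathcal I^\omega$ for powers. First-order *Horn sentences* are built from Horn clauses by $\wedge$, $\exists$ and $\forall$. They are preserved under direct products (Chang and Keisler 1990).

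A *disjunctive rule* is a sentence
$$\forall\vec x.\ \beta(\vec x)\to\gamma_1(\vec x)\vee\dots\vee\gamma_m(\vec x).$$
Here $\vec x$ is nonempty, $\beta$ is a conjunction of unary and binary atoms, and each $\gamma_i$ is an existentially quantified conjunction of such atoms and of equalities. Constants are allowed.

A TBox is *normalized* if its concept inclusions have the following shapes, where $A,A_i,B,B_j$ are concept names, $\top$ or $\bot$, and $n\geq1$:

1. $A_1\sqcap\dots\sqcap A_n\sqsubseteq B_1\sqcup\dots\sqcup B_m$,
2. $A\sqsubseteq{\le}n\,s.B$,
3. $A\sqsubseteq\exists r.B$, $\ \exists r.A\sqsubseteq B$, $\ A\sqsubseteq\{a\}$, or $\{a\}\sqsubseteq A$,
4. $A\sqsubseteq{\ge}n\,s.B$, $\ A\sqsubseteq\exists s.\mathsf{Self}$, or $\exists s.\mathsf{Self}\sqsubseteq A$.

Horn-$\mathcal{SROIQ}$ requires $m\le1$ in shape 1 and $n=1$ in shape 2. In this paper, a *normalized $\mathcal{ALCHOIQ}$ TBox* is one that uses only shapes 1–3 and inclusions between single roles. Its Horn case is the normal form of Borgwardt et al. (2022).

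**Queries.** A *state* $s$ is a finite set of ground atoms. A *UCQ* $q(\vec x)$ is a disjunction of existentially quantified conjunctions of unary and binary atoms. States and queries may use predicates that do not occur in the TBox. A *countermodel* for $q(\vec a)$ is a model of $\mathcal T$ and $s$ in which $q(\vec a)$ is false. We write $s,\mathcal T\models q(\vec a)$ if there is none.

A *Datalog$^\neg$-rewriting* of $q$ w.r.t. $\mathcal T$ is a stratified program that derives $P_q(\vec a)$ from $s$ iff $s,\mathcal T\models q(\vec a)$, for all states $s$ and tuples $\vec a$ of objects in $s$. It may use fresh predicates and constants. We call $\mathcal T$ *rewritable* if every UCQ has such a rewriting.

**eKABs and Compilations.** We follow Borgwardt et al. (2022). An eKAB task consists of a domain description, a finite set of objects, an initial state consistent with the TBox, and a goal. The domain description contains the TBox and the actions. Conditions of actions are first-order combinations of closed-world atoms and atoms $[q]$, which hold if the UCQ $q$ is entailed. Goals, also in PDDL, are single atoms.

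A *compilation scheme* (Nebel 2000) maps eKAB tasks to PDDL tasks with derived predicates and preserves the existence of plans. The new domain and any additional objects may depend arbitrarily on the old domain, but on nothing else. The initial state and the goal are translated in polynomial time, independently of the domain. The scheme is *polynomial* if the new domain and the additional objects have polynomial size. It *preserves plan size polynomially* if a plan of length $\ell$ yields one of length at most $c\ell^n+k$, for constants $c,n,k$. It does so *exactly* if $c=n=1$.

We call $\mathcal T$ *compilable* if the eKABs with TBox $\mathcal T$ have a compilation scheme, of any size, that preserves plan size polynomially. We use two results of Borgwardt et al. (2022, Theorems 1 and 2).

**Fact 1.** *If $\mathcal T$ is rewritable, then its eKABs have a compilation scheme that preserves plan size exactly. The scheme is polynomial if the rewritings are.*

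**Fact 2.** *UCQs over Horn-$\mathcal{ALCHOIQ}$ TBoxes have Datalog$^\neg$-rewritings of polynomial size.*

## 3 Compiling Square-Closed TBoxes into Derived Predicates

**Definition 1.** A TBox $\mathcal T$ is *square-closed* if $\mathcal I\times\mathcal I\models\mathcal T$ for every large model $\mathcal I$ of $\mathcal T$.

Every TBox equivalent to a Horn sentence, or to a finite disjunction of Horn sentences, is square-closed. This covers Axiom (1). It also covers
$$\{o\}\sqsubseteq\forall\mathsf{site}.\mathsf{Day}\sqcup\forall\mathsf{site}.\mathsf{Night},$$
which describes an unknown condition that is shared by all sites. The class is larger still. For instance,
$$A\sqsubseteq\exists r.({=}1\,s.\top)\sqcap\exists r.({=}2\,s.\top)$$
is preserved under products, because $1\cdot1=1$ and $1\cdot 2=2$. It is not preserved under reduced powers, so it is not a disjunction of Horn sentences.

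Small models are exempt in Definition 1 because they are harmless.

**Lemma 1.** *For every TBox $\mathcal T$ and UCQ $q$, a Datalog$^\neg$ program of polynomial size computes the tuples $\vec a$ for which $q(\vec a)$ has a countermodel with at most two elements.*

*Proof.* A vector $\vec y$ of polynomially many bits describes an interpretation of the symbols of $\mathcal T$ and $q$ over $\{0\}$ or $\{0,1\}$, together with values for the answer variables. Non-recursive rules, with one predicate per subconcept, select the vectors that satisfy $\mathcal T$ and falsify $q$.

Given $\vec y$ and $\vec a$, it remains to map the objects of $s$ to the domain so that all facts hold and $\vec a$ and the nominals get their prescribed values. The relevant facts are at most binary, so this is a 2-SAT instance. It is unsatisfiable iff some literal and its negation reach each other in the implication graph (Aspvall, Plass, and Tarjan 1979). We express this in Datalog with $\vec y$ and $\vec a$ as additional arguments, and negate the result. ∎

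**Theorem 1.** *Every square-closed $\mathcal{SROIQ}$ TBox is rewritable.*

The proof is in the appendix, and we outline it here. One cannot begin by normalizing, since this may destroy square-closure. For example, the usual normalization of Axiom (1) introduces a name for the complement of $\mathsf{Checked}$, and with it a covering axiom.

Instead, we replace a countermodel $\mathcal I$ by $\mathcal J=\mathcal I^\omega$, which is again a countermodel. Since $\mathcal J\times\mathcal J\cong\mathcal J$, the types of bounded depth realized in $\mathcal J$ form a finite commutative semigroup. We introduce a concept name for each subsemigroup and collect the Horn axioms that these names satisfy in $\mathcal J$. Only finitely many Horn TBoxes arise in this way.

The main task is to turn a model of such a Horn TBox back into a model of $\mathcal T$ without creating query matches. Each named element receives an idempotent type. For such types, the relevant numbers of neighbours are $0$, $1$ or infinite, which allows us to reconcile the state with number restrictions. The anonymous part is unravelled from $\mathcal J$, and only elements with a unique type are shared.

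**Corollary 1.** *For every square-closed $\mathcal{SROIQ}$ TBox, in particular for every one that is equivalent to a first-order Horn sentence, eKABs compile into PDDL with plan size preserved exactly.*

*Proof.* Combine Theorem 1 and Fact 1. ∎

Our proof does not bound the size of the rewritings. A polynomial bound is impossible already for Horn-$\mathcal{SROIQ}$ unless $\mathrm{ExpTime}^{\mathrm{NP}}=\mathrm{ExpTime}$ (Borgwardt et al. 2022). However, the reduction to Horn syntax is effective, and so is the condition itself. Both results are proved in the appendix.

**Theorem 2.** *Given a $\mathcal{SROIQ}$ TBox $\mathcal T$ all of whose models are closed under squares, one can compute Horn-$\mathcal{SROIQ}$ TBoxes $\mathcal H_1,\dots,\mathcal H_p$ with the following property. For all states $s$ and UCQs $q$ that avoid their fresh symbols, $s,\mathcal T\models q(\vec a)$ iff $s,\mathcal H_i\models q(\vec a)$ for all $i$.*

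**Theorem 3.** *It is decidable whether a $\mathcal{SROIQ}$ TBox is square-closed.*

## 4 A Polynomial Rewriting for Normalized $\mathcal{ALCHOIQ}$

For disjunctive rules, square-closure has a concrete meaning.

**Definition 2.** A TBox is *overt* if each of its axioms is equivalent to a Horn sentence or to a finite set of disjunctive rules. We fix such a set for every axiom of the second kind, and call its members the *rules of the TBox*. A rule is *uniform* in $\mathcal I$ if its body has no match in $\mathcal I$, or if one disjunct holds at all matches.

Normalized TBoxes are overt. Shapes 1 and 2 are disjunctive rules, where the disjuncts for shape 2 are the equalities between $n+1$ successors. All other axioms are Horn. An overt TBox may also contain Horn axioms of any depth, such as (1).

**Lemma 2.** *An overt TBox is square-closed iff each of its rules is uniform in each of its large models.*

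*Proof.* A tuple satisfies $\beta$ or $\gamma_i$ in a product iff it does so in every coordinate. Hence a rule that is uniform in $\mathcal I$ holds in $\mathcal I\times\mathcal I$. So do the Horn axioms that hold in $\mathcal I$.

Conversely, let a rule with $m$ disjuncts be non-uniform in a large model $\mathcal I$. For each $i$, choose a match that violates $\gamma_i$. Using these as coordinates, with repetitions, gives a match in $\mathcal I^{2^m}$ that violates all disjuncts. But $\mathcal I^{2^m}$ is obtained from $\mathcal I$ by repeated squaring, so the TBox is not square-closed. ∎

A normalized TBox can thus be checked with one satisfiability test per axiom:

- For shape 1, no large model may have instances of all the concepts $A_1\sqcap\dots\sqcap A_n\sqcap\neg B_j$, $1\le j\le m$.
- For shape 2, no large model may have an instance of $A\sqcap{\ge}2\,s.B$.

Different models can still choose different disjuncts, so there may be exponentially many cases. Negation allows us to treat them all at once.

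**Theorem 4.** *UCQs over square-closed normalized $\mathcal{ALCHOIQ}$ TBoxes have Datalog$^\neg$-rewritings of polynomial size. Hence their eKABs have a polynomial compilation scheme that preserves plan size exactly.*

*Proof.* A *selection* $\sigma$ picks one disjunct $B_{\sigma(\alpha)}$ from each axiom $\alpha$ of shape 1 with $m\ge2$. Let $\mathcal T_\sigma$ keep only these disjuncts and replace every ${\le}n$ by ${\le}1$. Then $\mathcal T_\sigma\models\mathcal T$, and by Lemma 2 every large model of $\mathcal T$ satisfies some $\mathcal T_\sigma$. Thus $s,\mathcal T\models q(\vec a)$ iff there is no countermodel with at most two elements and $s,\mathcal T_\sigma\models q(\vec a)$ for all $\sigma$.

We define one Horn TBox $\mathcal T^*$ for all selections. It also replaces ${\le}n$ by ${\le}1$, and it replaces each such $\alpha$ by
$$A_1\sqcap\dots\sqcap A_n\sqcap S_{\alpha,j}\sqsubseteq B_j,\qquad \exists r.S_{\alpha,j}\sqsubseteq S_{\alpha,j}.$$
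Here the $S_{\alpha,j}$ are fresh, $1\le j\le m$, and $r$ ranges over the roles of $\mathcal T$ and their inverses. Let $s_\sigma$ extend $s$ by the facts $S_{\alpha,\sigma(\alpha)}(c)$, where $c$ ranges over the objects of $s$, the constants of $\mathcal T$, and one fresh constant.

We claim that $s,\mathcal T_\sigma\models q(\vec a)$ iff $s_\sigma,\mathcal T^*\models q(\vec a)$. A countermodel for the former becomes one for the latter if the selected names hold everywhere and the others nowhere. In a countermodel for the latter, keep only the elements connected to a constant by roles of $\mathcal T$. This is still a countermodel. The selected names hold everywhere in it, so it satisfies $\mathcal T_\sigma$.

Take a polynomial rewriting of $q$ w.r.t. $\mathcal T^*$ from Fact 2. Give each of its predicates additional arguments for a bit vector encoding $\sigma$, and add rules that supply $s_\sigma$ as the input for this vector. One more stratum collects the tuples that fail for some $\sigma$ or are returned by Lemma 1. The last stratum takes the complement. The claim about eKABs follows from Fact 1. ∎

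## 5 Non-Compilability for the Remaining Overt TBoxes

We now show that a single non-uniform rule causes hardness. The usual argument combines many disjoint copies of a model, which nominals may forbid. We use one model and let many objects denote the same element.

**Theorem 5.** *If an overt TBox $\mathcal T$ is not square-closed, then there is a Boolean UCQ $q$ whose entailment w.r.t. $\mathcal T$ is coNP-hard in data complexity. Moreover, $q$ has no rewriting into Datalog$^\neg$ or into PDDL derived predicates.*

*Proof.* By Lemma 2, some rule $\beta\to\gamma_1\vee\dots\vee\gamma_m$ of $\mathcal T$ is non-uniform in a large model. The *pattern* of a match $\vec a$ of $\beta$ is the set of all $i$ such that $\gamma_i(\vec a)$ holds. Patterns are nonempty in every model of $\mathcal T$.

Choose a large model $\mathcal I$ and matches $\vec a_1,\dots,\vec a_\ell$ whose patterns $P_1,\dots,P_\ell$ have empty intersection, with $\ell$ minimal over all large models. Then $\ell\ge2$. Let $\mathsf{out}_j(\vec x)=\bigvee_{i\notin P_j}\gamma_i(\vec x)$. This formula fails at a match iff the pattern of the match is contained in $P_j$.

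We reduce from 3-colourability. A *copy* is a tuple $\vec c$ of new objects together with the facts $\beta(\vec c)$. For a graph $G=(V,E)$, the state $s_G$ contains the following, where $D$, $L_{j,h}$, $p_{i,h}$ and $n_{i,h}$ are fresh and $h$ ranges over the positions of $\vec x$:

- objects $d_1,d_2,d_3$ with $D(d_i,d_j)$ for $i\ne j$;
- for $3\le j\le\ell$, a copy $\vec c_j$ with the facts $L_{j,h}(c_{j,h})$;
- for $v\in V$, an object $v$ and three copies $\vec c_{v,1},\vec c_{v,2},\vec c_{v,3}$ with the facts $p_{i,h}(v,c_{v,i,h})$;
- for $(v,w)\in E$ and $1\le i\le3$, an object $f$ with the facts $n_{1,h}(f,c_{v,i,h})$ and $n_{2,h}(f,c_{w,i,h})$.

The query $q$ is the disjunction of
$$\exists x.\,D(x,x), \tag{2}$$
$$\exists\vec x.\ \mathsf{out}_j(\vec x)\wedge\bigwedge_h L_{j,h}(x_h)\qquad(3\le j\le\ell), \tag{3}$$
$$\exists y.\ \bigwedge_{i=1}^{3}\exists\vec x.\Big(\mathsf{out}_1(\vec x)\wedge\bigwedge_h p_{i,h}(y,x_h)\Big), \tag{4}$$
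$$\exists y.\ \bigwedge_{i=1}^{2}\exists\vec x.\Big(\mathsf{out}_2(\vec x)\wedge\bigwedge_h n_{i,h}(y,x_h)\Big). \tag{5}$$
To obtain a UCQ, replace each constant $a$ by an existential variable marked with a fresh predicate $N_a$, and add $N_a(a)$ to $s_G$. Then distribute the disjunctions and remove equalities by identifying variables. We show that $q$ has a countermodel iff $G$ is 3-colourable.

Given a colouring, fix distinct elements $e_1,e_2,e_3$ of $\mathcal I$, and interpret the objects as follows:

- $d_i$ as $e_i$, and $\vec c_j$ as $\vec a_j$;
- $\vec c_{v,i}$ as $\vec a_1$ if $v$ has colour $i$, and as $\vec a_2$ otherwise;
- a vertex of colour $i$ as $e_i$;
- the object for $(v,w)$ and $i$ as $e_1$ if $v$ does not have colour $i$, and as $e_2$ otherwise.

Interpret the fresh predicates minimally. Then (2) and (3) are false. From $e_i$, the roles $p_{i,h}$ lead only to $\vec a_1$, so the $i$-th conjunct of (4) fails at $e_i$. Likewise, for $i\le 2$, the roles $n_{i,h}$ lead from $e_i$ only to $\vec a_2$, so the $i$-th conjunct of (5) fails at $e_i$. No other element has the required edges. Thus $q$ is false.

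Conversely, consider a countermodel. It is large by (2), and the pattern of $\vec c_j$ is contained in $P_j$ by (3). By (4), each vertex $v$ has some $i$ such that the pattern of $\vec c_{v,i}$ is contained in $P_1$. Give $v$ such a colour. Suppose that adjacent vertices $v,w$ both have colour $i$. By (5), one of $\vec c_{v,i}$ and $\vec c_{w,i}$ has a pattern contained in $P_1\cap P_2$. Together with $\vec c_3,\dots,\vec c_\ell$, this gives $\ell-1$ matches whose patterns have empty intersection. This contradicts the choice of $\ell$.

Finally, $G\mapsto s_G$ is a first-order interpretation. Datalog$^\neg$ and PDDL derived predicates are expressible in least fixed-point logic (Grundke and Röger 2026). A rewriting of $q$ would therefore define 3-colourability in that logic, which is impossible (Dawar 1998). ∎

A compilation scheme could do more than rewrite queries, for instance by ordering the objects or by adding actions. This does not help.

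**Theorem 6.** *Unless P = NP, an overt TBox that is not square-closed is not compilable. Unless NP = coNP, this remains true if compiled plans may also have length polynomial in the size of the task.*

*Proof.* Consider the domain with one action, whose precondition is $[q]$ and whose effect is the goal atom. Each $s_G$ is a legal initial state, since it holds in an expansion of $\mathcal I$ in which every copy denotes $\vec a_1$. This task has a plan iff it has one of length one, and this is the case iff $G$ is not 3-colourable.

A compilation scheme yields one fixed PDDL domain and translates $s_G$ in polynomial time. For a fixed domain, there are polynomially many ground actions, and each can be applied in polynomial time. Plans of constant length can thus be found in P, and plans of polynomial length in NP. ∎

**Corollary 2.** *An overt $\mathcal{SROIQ}$ TBox, and in particular a normalized one, is rewritable iff it is square-closed. If P ≠ NP, these conditions are also equivalent to compilability, and to all UCQs having polynomial data complexity.*

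*Proof.* Combine Theorems 1, 5 and 6 with Fact 1. ∎

**Unique Names.** Theorem 1 also holds under the unique name assumption. It suffices to derive $D(a,b)$ for all distinct objects and constants, and to add the disjunct (2) to the query. The proof of Theorem 5, in contrast, identifies objects. We do not claim Theorems 5 and 6 or Corollary 2 under unique names.

## 6 Conclusion

Closure under squares suffices to compile planning with any $\mathcal{SROIQ}$ ontology into PDDL. For overt ontologies under the OWL semantics, it is also necessary unless P = NP. For normalized $\mathcal{ALCHOIQ}$ as defined here, the same assumption leaves only two possibilities: a polynomial compilation exists, or the ontology is not compilable.

Two questions remain. One is the classification under unique names, where at-most restrictions can act as mere integrity constraints and the criterion has to change. The other is the optimal size of rewritings for square-closed ontologies that are not normalized.

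## A Proofs of Theorems 1–3

Fix a $\mathcal{SROIQ}$ TBox $\mathcal T$ with signature $\Sigma$. We use the following consequence of the theorem of Feferman and Vaught (1959), for structures over a finite signature with constants.

**Fact 3.** *For every $\rho$ there is an $n_0$ such that, for all structures $\mathcal A$ and all $n\ge n_0$, the powers $\mathcal A^n$ and $\mathcal A^\omega$ satisfy the same sentences of quantifier rank $\rho$. Moreover, direct products preserve agreement on the sentences of quantifier rank $\rho$.*

### A.1 Removing Role Chains

A *premodel* is an interpretation that satisfies the disjointness axioms of $\mathcal T$ and its inclusions into simple roles. Its *closure* $\mathrm{cl}(\mathcal N)$ is the least extension that satisfies all role inclusions. It has the same simple roles. The next lemma is a variant of the elimination of role chains by Simančík (2012) that needs no fresh symbols.

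**Lemma 3.** *One can compute a finite set $\mathcal T^+$ of concept inclusions over $\Sigma$, entailed by $\mathcal T$, such that $\mathrm{cl}(\mathcal N)\models\mathcal T$ for every premodel $\mathcal N$ that satisfies $\mathcal T^+$.*

*Proof.* For a chain $w$ and a concept $C$, we define a finite set $\Phi(w,C)$ of inclusions entailed by $\mathcal T$ such that:

(∗) If $\mathcal N\models\Phi(w,C)$, $(x,y)\in w^{\mathrm{cl}(\mathcal N)}$ and $y\in C^{\mathcal N}$, then $x\in(\exists w.C)^{\mathcal N}$.

For a simple role, take the empty set. For longer chains, let $\Phi(r\circ w,C)=\Phi(r,\exists w.C)\cup\Phi(w,C)$.

For a non-simple role $r$, we use induction on the role order. If $r$ is an inverse, we use the inverted inclusions. If $r^-\sqsubseteq r$, we add the inverted inclusions to those for $r$, reading $r^-$ as $r$. Symmetry then needs to be applied only to edges of $\mathcal N$. Let $D=\exists r.C$ and $E=\forall r^-.D$. The set $\Phi(r,C)$ contains

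- $\exists w.E\sqsubseteq D$ and $\Phi(w,E)$ for each $w\sqsubseteq r$,
- $\exists w.D\sqsubseteq D$ and $\Phi(w,D)$ for each $w\circ r\sqsubseteq r$,
- $\exists w.E\sqsubseteq E$ and $\Phi(w,E)$ for each $r\circ w\sqsubseteq r$,
- $D\sqsubseteq E$ if $r\circ r\sqsubseteq r$, and $\exists r^-.E\sqsubseteq D$ if $r^-\sqsubseteq r$.

Each of these inclusions follows from the corresponding role inclusion. By induction on the derivation of $(x,y)\in r^{\mathrm{cl}(\mathcal N)}$, we see that $y\in E^{\mathcal N}$ implies $x\in D^{\mathcal N}$. Since $C\sqsubseteq E$ is valid, (∗) follows.

Let $\mathcal T^+$ consist of the concept inclusions of $\mathcal T$ and the sets $\Phi(r,C)$ for its subconcepts $\exists r.C$. By (∗) and structural induction, each subconcept of $\mathcal T$ has the same extension in $\mathcal N$ and $\mathrm{cl}(\mathcal N)$. ∎

### A.2 Types and Templates

Let $k\ge1$ bound the nesting depth of the concepts in $\mathcal T^+$, and let $\nu\ge2$ bound their numbers.

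A *link* is either a nonempty set of simple roles or a singleton $\{r\}$ with $r$ non-simple. For a simple link $R$, we call $y$ an *$R$-neighbour* of $x$ if $R$ is exactly the set of simple roles from $x$ to $y$. For a non-simple link $\{r\}$, we only require $r(x,y)$. In both cases $y=x$ is allowed.

The *$0$-type* of an element is the set of its atomic concepts over $\Sigma$. Its *$(j+1)$-type* consists of its $j$-type and, for each link $R$ and $j$-type $u$, the number of its $R$-neighbours of $j$-type $u$. This number is counted up to $\nu$ for simple links and up to $1$ for non-simple links. There are finitely many $j$-types, and each is first-order definable.

By *type* we mean $k$-type, written $\mathrm{tp}(x)$. The *lower type* $\bar t$ is the $(k-1)$-type contained in $t$.

The $j$-type of a pair in a product depends only on the $j$-types of its coordinates. Indeed, atomic concepts and links are intersected. Numbers of neighbours are sums of products of such numbers in the factors, and truncation respects sums and products. The realizable $j$-types thus form a finite commutative semigroup, and $t\mapsto\bar t$ is a homomorphism.

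Apply Fact 3 to an interpretation with a distinguished element $x$ of $j$-type $t$. It shows that the powers $t^n$ are eventually constant. Their limit $t^\omega$ is the $j$-type of the constant sequence $(x,x,\dots)$. This has two consequences:

- An idempotent absorbs its factors. If $e=uv$ is idempotent, then $e=u^\omega v^\omega$, and hence $eu=e$.
- Every nonempty subsemigroup $S$ has a *zero*, namely $(\prod_{t\in S}t)^\omega$. It is idempotent and absorbs all members of $S$.

A *template* is a model $\mathcal J$ of $\mathcal T$ of the form $\mathcal I^\omega$, over $\Sigma$. Fix a template, and note that $\mathcal J\cong\mathcal J\times\mathcal J\cong\mathcal J^\omega$. Hence the set $\Theta$ of types realized in $\mathcal J$ is a semigroup.

For each subsemigroup $S\subseteq\Theta$, including $\emptyset$, let $X_S$ be a fresh concept name that holds at the elements with a type in $S$. For a type $t$ and a lower type $u$, we use the subsemigroups
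$$U(t)=\{v\in\Theta\mid tv=t\},\qquad V(u)=\{v\in\Theta\mid u\bar v=u\}.$$
By splitting off sufficiently many coordinates, we obtain:

(†) If $y\in\mathcal J^\omega$ has infinitely many coordinates of type $v$, then $v\in U(\mathrm{tp}(y))$.

In particular, $U(t)\ne\emptyset$ for all $t\in\Theta$.

For each $t\in\Theta$, fix a finite set $F_t\subseteq X_{U(t)}$ that contains an element of each $(k+1)$-type occurring in $X_{U(t)}$. If $X_{U(t)}$ has at least two elements, we require the same of $F_t$. For $z_0\in\mathcal J$ of type $t$, let $\mathrm{rep}(z_0)\in\mathcal J^\omega$ be a sequence that starts with $z_0$ and then lists each element of $F_t$ infinitely often.

A *hub type* is a type that is realized exactly once in $\mathcal J$. We write $\exists R.X$ for the existence of an element of $X$ that is reached by all roles in $R$.

**Lemma 4.** *Let $z_0$ have type $t$, and let $z=\mathrm{rep}(z_0)$.*

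(a) *The type of $z$ is $t$. If $y$ is an $R$-neighbour of $z$, then $\mathcal J\models X_{U(t)}\sqsubseteq\exists R.X_{U(\mathrm{tp}(y))}$.*

(b) *Every hub type $g$ is idempotent, and $U(g)=\{g\}$. Its unique instance $\hat g$ in $\mathcal J^\omega$ is a constant sequence.*

(c) *If $t$ is not a hub type and $z$ has an $r$-edge to $\hat g$, then infinitely many elements of type $t$ have an $r$-edge to $\hat g$.*

(d) *If $r$ is simple and $z$ has exactly one $r$-successor of lower type $u$, then $\mathcal J\models X_{U(t)}\sqsubseteq{\le}1\,r.X_{V(u)}$.*

*Proof.* (a) The type of $z$ is $t\prod_{w\in F_t}\mathrm{tp}(w)^\omega=t$. Let $w\in F_t$. Among the coordinates at which $z$ equals $w$, there are infinitely many at which $y$ has the same type $v$. By (†), $v\in U(\mathrm{tp}(y))$, so $w$ satisfies $\exists R.X_{U(\mathrm{tp}(y))}$. This property depends only on the $(k+1)$-type of $w$, so it holds throughout $X_{U(t)}$.

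(b) Let $h$ have type $g$, and let $w\in X_{U(g)}$. Both $(h,w)$ and $(w,h)$ have type $g$ in $\mathcal J\times\mathcal J\cong\mathcal J$, so $w=h$. As $U(g)$ is nonempty, it equals $\{g\}$, and thus $gg=g$. The sequence $(h,h,\dots)$ has type $g^\omega=g$.

(c) The sequence $z$ is not constant. This is clear if $F_t$ has two elements. Otherwise, $X_{U(t)}$ has a single element, which has a hub type and so differs from $z_0$. Permuting coordinates therefore gives infinitely many images of $z$. These permutations are automorphisms that fix $\hat g$.

(d) Let $y$ be the successor. Suppose that $w\in X_{U(t)}$ has two $r$-successors $v,v'\in X_{V(u)}$. Then $(z,w)$ has type $t$ and two $r$-successors $(y,v)$ and $(y,v')$ of lower type $u$. But $t$ records that there is only one. ∎

### A.3 The Horn TBoxes

Expand $\mathcal J$ by the names $X_S$ and by a fresh constant $o_g$ for the instance of each hub type $g$. The TBox $\mathcal H(\mathcal J)$ consists of the role axioms of $\mathcal T$ and all axioms of the following shapes that hold in this expansion:
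$$\top\sqsubseteq X,\qquad X\sqsubseteq\bot,\qquad X\sqcap X'\sqsubseteq X'',\qquad \alpha\sqsubseteq X,\qquad X\sqsubseteq\alpha,$$
$$\exists r.X\sqsubseteq X',\qquad X\sqsubseteq\exists R.X',\qquad X\sqsubseteq{\le}1\,s.X'.$$
Here $X,X',X''$ are among the $X_S$, $R$ is a link, $s$ is simple, and $\alpha$ is an atomic concept over $\Sigma$ or some $\{o_g\}$. To express $\exists R.X'$ in Horn-$\mathcal{SROIQ}$, we use a fresh role that is included in all roles of $R$. Only finitely many TBoxes $\mathcal H(\mathcal J)$ arise as $\mathcal J$ varies.

Let $\mathcal P(\mathcal J)$ consist of the role axioms and all Datalog rules with at most three variables that are entailed by $\mathcal H(\mathcal J)$. These rules are over $\Sigma$, the $X_S$ and the $o_g$, and their heads may also be equalities or $\bot$. Up to equivalence, there are finitely many.

Let $\mathcal K$ be a finite model of $\mathcal P(\mathcal J)$. For $a\in\mathcal K$, let $S(a)$ be the intersection of all $S$ with $a\in X_S^{\mathcal K}$. By the first three shapes of axioms, $S(a)$ is nonempty and $a\in X_{S(a)}^{\mathcal K}$. Let $e(a)$ be the zero of $S(a)$. Since $S(a)\subseteq U(e(a))$, we also have $a\in X^{\mathcal K}_{U(e(a))}$.

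**Lemma 5.** *Let $a,b\in\mathcal K$.*

(a) *An atomic concept over $\Sigma$ holds at $a$ iff it belongs to $e(a)$.*

(b) *For a hub type $g$, we have $e(a)=g$ iff $a=o_g^{\mathcal K}$.*

(c) *If $r(a,b)$ holds in $\mathcal K$, then $\mathcal J$ has an $r$-edge from an element of type $e(a)$ to one of type $e(b)$.*

*Proof.* (a) The types that contain $\alpha$ form a subsemigroup $S$, and $\alpha\sqsubseteq X_S$ is an axiom. Conversely, if $\alpha$ belongs to a type $t$, then it belongs to all types in $U(t)$, so $X_{U(t)}\sqsubseteq\alpha$ is an axiom.

(b) By Lemma 4(b), both $X_{U(g)}\sqsubseteq\{o_g\}$ and $\{o_g\}\sqsubseteq X_{\{g\}}$ are axioms.

(c) The types of the elements of $\mathcal J$ with an $r$-successor in $X_{S(b)}$ form a subsemigroup $S$. The axiom $\exists r.X_{S(b)}\sqsubseteq X_S$ yields $e(a)\in S$. So $\mathcal J$ has an $r$-edge with types $(e(a),v)$ for some $v\in S(b)$. Symmetrically, it has one with types $(v',e(b))$ for some $v'\in S(a)$. The product of these two edges has types $(e(a),e(b))$. ∎

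### A.4 Building a Canonical Model

**Lemma 6.** *For every finite model $\mathcal K$ of $\mathcal P(\mathcal J)$, there is a model $\mathcal M(\mathcal K)$ of $\mathcal T$ that contains $\mathcal K$, apart from the fresh symbols. Every homomorphism from $\mathcal K$ to a model of $\mathcal H(\mathcal J)$ extends to $\mathcal M(\mathcal K)$.*

*Proof.* We construct a premodel $\mathcal N$ and let $\mathcal M(\mathcal K)=\mathrm{cl}(\mathcal N)$. Each node $x$ of $\mathcal N$ has a type $t(x)$ and a representative $z(x)\in\mathcal J^\omega$ of that type. The concept names of $\Sigma$ at $x$ are those in $t(x)$.

**Roots.** The *roots* are the elements of $\mathcal K$, with its edges and constants, and with its facts over other predicates. For a root $a$, let $t(a)=e(a)$ and $z(a)=\mathrm{rep}(z_0)$, where $z_0\in F_{e(a)}$ has type $e(a)$. Every value of $z(a)$ then occurs infinitely often. For the *hub* $o_g$, this gives $z(o_g)=\hat g$.

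**Expansion.** For each node $x$, we process every pair $(R,y)$ such that $y$ is an $R$-neighbour of $z(x)$, except for the pairs skipped below.

- If $y=\hat g$ for a hub type $g$, add the edges in $R$ from $x$ to $o_g$.
- Otherwise, create a child $x'$ with $t(x')=\mathrm{tp}(y)$ and $z(x')=\mathrm{rep}(y)$, and add the edges in $R$ from $x$ to $x'$. Here we view $y$ as an element of $\mathcal J$ through a fixed isomorphism.

By Lemma 4(a) and (b), $\mathcal H(\mathcal J)$ entails the edges to $o_g$ for every element of $X_{U(t(x))}$. So if $x$ is a root, these edges are already in $\mathcal K$.

Only pairs with a simple link are skipped. At a root $a$, we skip $(R,y)$ if $y$ is *covered*, which means that one of the following holds:

- $y=z(a)$;
- $y$ has a hub type;
- for some $r\in R$ and some root $b$ with $r(a,b)$, the element $y$ is the only $r$-successor of $z(a)$ with lower type $\overline{e(b)}$.

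At a non-root $x$, we skip $y=z(x)$ and give $x$ the corresponding loops instead. If $x$ was created from its parent $x_0$ by a simple link $R$, we also skip one $R^-$-neighbour $p\neq z(x)$ of lower type $\overline{t(x_0)}$. The parent takes the place of $p$.

Such a $p$ exists. The element from which $x$ was created has such a neighbour, namely $z(x_0)$. The type $t(x)$ records this, since it determines the loops and counts neighbours at least up to two. If $x_0=o_g$ and $\hat g$ is a possible choice for $p$, we choose it. All remaining choices are fixed in advance, independently of $\mathcal K$.

**Claim.** *For every node $x$, role $r$ and lower type $u$, the node $x$ has as many $r$-successors $x'$ with $\overline{t(x')}=u$ as $z(x)$ has $r$-successors of lower type $u$. Here we count up to $\nu$ if $r$ is simple, and up to $1$ otherwise.*

*Non-simple roles.* Every $r$-successor of $z(x)$ gives rise to an edge. Conversely, for every $r$-edge of $\mathcal N$ there is an $r$-edge of $\mathcal J$ with the same types, by construction or by Lemma 5(c).

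*Simple roles at a non-root $x$.* The neighbours of $z(x)$ correspond to children, hubs, $x$ itself, and the parent. This correspondence preserves links and lower types. It is one-to-one, except when the parent is a hub $o_g$, attached by a simple link $R$, and $\hat g$ is an $R'$-neighbour of $z(x)$ for a simple link $R'$, with $\hat g\neq p$.

Consider this case, and write $\hat g=(h,h,\dots)$. The first coordinate of $z(x)$ has the link $R^-$ to $h$, so $R'\subseteq R^-$. By the choice of $p$, the inclusion is strict. Thus $x$ loses one successor of lower type $\bar g$, for the roles in $R'$ only.

As $R'\ne R^-$, some member of $F_{t(x)}$ lacks an edge to $h$ for a role in $R^-$. Hence $p_j\ne h$ for infinitely many coordinates $j$. For each such $j$, replace the $j$-th coordinate of $\hat g$ by $p_j$. The result is a successor of $z(x)$ for all roles in $R'$. Its lower type is $\bar g$, because the lower type of $p_j$ is a factor of the idempotent lower type $\bar g$ of $p$. So there are infinitely many such successors, and losing one does not matter.

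*Simple roles at a root $a$.* Let $z=z(a)$ and $e=e(a)$. Let $Z$ be the set of $r$-successors of $z$ with lower type $u$. Let $B$ be the set of roots $b$ with $r(a,b)$ and $\overline{e(b)}=u$. The successors to be counted in $\mathcal N$ are

- the roots in $B$,
- the children created for the uncovered members of $Z$, and
- if $a$ is a hub, the non-roots that added an edge to $a$.

Only finitely many members of $Z$ are covered, so the claim holds if $Z$ is infinite. Assume that $Z$ is finite. Then there are no successors of the third kind, by Lemma 4(c).

If $u$ is not idempotent, then $B$ is empty and no member of $Z$ is covered, since the types of roots and hubs are idempotent. The claim follows.

Let $u$ be idempotent. Since every value of $z$ occurs infinitely often, there is an isomorphism from $\mathcal J^\omega\times\mathcal J^\omega$ to $\mathcal J^\omega$ that maps $(z,z)$ to $z$. It maps $Z\times Z$ injectively into $Z$, so $|Z|\le1$. If $Z$ is empty, then so is $B$, by Lemma 5(c).

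Finally, let $Z=\{y\}$, where $y$ is an $R$-neighbour of $z$ with $r\in R$. Every $b\in B$ belongs to $X_{V(u)}^{\mathcal K}$, because $U(e(b))\subseteq V(u)$. Lemma 4(d) therefore gives $|B|\le1$. If $B$ is nonempty, then $y$ is covered. It remains to show the converse.

- If $y=z$, then $a\in B$ by Lemma 5(a).
- If $y=\hat g$, then $o_g\in B$, as noted in the construction.
- Otherwise, $y$ is covered through some $r'\in R$ and some root $b$. By Lemma 4(a) and (d), $\mathcal H(\mathcal J)$ contains $X_{U(e)}\sqsubseteq\exists R.X_{V(u)}$ and $X_{U(e)}\sqsubseteq{\le}1\,r'.X_{V(u)}$. These entail the rule
$$X_{U(e)}(x)\wedge r'(x,x')\wedge X_{V(u)}(x')\to r(x,x').$$
Hence $b\in B$.

In all cases, $a$ has exactly one successor of the required kind. This proves the claim.

**Satisfaction of $\mathcal T$.** Each node $x$ satisfies the same atomic concepts as $z(x)$. For roots, this is Lemma 5(a). For non-roots, it holds by construction, since a type containing a nominal is a hub type. By the claim and structural induction, $x$ and $z(x)$ satisfy the same concepts over $\Sigma$ of depth at most $k$ with numbers at most $\nu$. Thus $\mathcal N\models\mathcal T^+$.

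The simple roles between any two nodes are those between two elements of $\mathcal K$ or of $\mathcal J$. In the exceptional case above, this holds because $R'\subseteq R^-$. So $\mathcal N$ is a premodel, and Lemma 3 gives $\mathrm{cl}(\mathcal N)\models\mathcal T$.

**Homomorphisms.** Let $f$ be a homomorphism from $\mathcal K$ to a model $\mathcal C$ of $\mathcal H(\mathcal J)$. We extend it while maintaining $f(x)\in X_{U(t(x))}^{\mathcal C}$, which holds for the roots.

For each processed pair $(R,y)$, Lemma 4(a) provides an element of $X_{U(\mathrm{tp}(y))}^{\mathcal C}$ that is reached from $f(x)$ by all roles in $R$. If a child was created, we map it to this element. If $y=\hat g$, this element is $o_g^{\mathcal C}$. Concept names and loops are preserved because of the axioms $X_{U(t)}\sqsubseteq\alpha$ for $\alpha$ in $t$. Since $\mathcal C$ satisfies the role inclusions, $f$ is also a homomorphism on $\mathrm{cl}(\mathcal N)$. ∎

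### A.5 From Canonical Models to Datalog$^\neg$

Choose finitely many templates that represent all the TBoxes $\mathcal H(\mathcal J)$. For a state $s$, let $\mathcal K_{\mathcal J,s}$ be the least model of $\mathcal P(\mathcal J)$ and $s$. Its elements are the objects of $s$, the constants of $\mathcal H(\mathcal J)$ and one fresh constant, modulo the derived equalities. It exists unless $\bot$ is derived, and it maps homomorphically to every model of $\mathcal H(\mathcal J)$ and $s$.

**Lemma 7.** *Each of the following statements implies the next.*

(i) *$q(\vec a)$ has a countermodel $\mathcal I$ w.r.t. $\mathcal T$ with $\mathcal I^\omega\models\mathcal T$.*

(ii) *$q(\vec a)$ has a countermodel w.r.t. $\mathcal H(\mathcal J)$ for some chosen $\mathcal J$.*

(iii) *For some chosen $\mathcal J$, the structure $\mathcal K_{\mathcal J,s}$ exists and $q(\vec a)$ is false in $\mathcal M(\mathcal K_{\mathcal J,s})$.*

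(iv) *$q(\vec a)$ has a countermodel w.r.t. $\mathcal T$.*

*Proof.* Given (i), the power $\mathcal I^\omega$ satisfies $s$. It falsifies $q(\vec a)$, because it projects to $\mathcal I$. Its reduct to $\Sigma$ is a template, so it expands to a model of one of the TBoxes $\mathcal H(\mathcal J)$. The other two implications follow from Lemma 6, since homomorphisms preserve UCQs. ∎

*Proof of Theorem 1.* Let $\mathcal T$ be square-closed. If $\mathcal I$ is a large model of $\mathcal T$, then so are all $\mathcal I^{2^j}$, and so is $\mathcal I^\omega$ by Fact 3. By Lemma 7, a countermodel thus exists iff there is one with at most two elements or (iii) holds. By Lemma 1, it remains to express (iii) for a fixed $\mathcal J$ and $q$.

The premodel $\mathcal N$ consists of $\mathcal K=\mathcal K_{\mathcal J,s}$ and one tree below each root, whose nodes may have edges to hubs. The tree below $a$ depends only on $e(a)$ and on the set of pairs $(r,\overline{e(b)})$ with $r(a,b)$ in $\mathcal K$. We call this information the *shape* of $a$. There are finitely many shapes.

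We first make the trees finite. For each role $r$, there is a finite automaton such that $r(x,y)$ holds in $\mathrm{cl}(\mathcal N)$ iff $\mathcal N$ has a path from $x$ to $y$ whose label it accepts (Horrocks and Sattler 2004). A match of a disjunct of $q$ is therefore witnessed by a variable assignment and an accepting path for each binary atom.

Cut these paths at all roots. Each piece is either an edge of $\mathcal K$ or runs through a single tree. In the second case, each of its ends is the root of that tree, a hub, or the image of a variable. For each tree, we record

- which variables are mapped to its non-root nodes, together with their unary atoms, and
- the set of its pieces, each described by its automaton, its two ends, and the automaton states at these ends.

There are finitely many possible records. For every shape and every record that can be realized in its tree, fix one realization. It uses finitely many nodes. Delete all non-root nodes that are not used by any fixed realization. In any match, we can replace the part inside each tree by the fixed realization of its record. So the deletion does not change the answers to $q$.

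The program now works as follows. Its first stratum runs $\mathcal P(\mathcal J)$ on a copy of $s$, with equality axiomatized as a congruence. The next strata compute the shapes, which are first-order definable. Further rules attach the appropriate finite tree to each object, representing a node as a pair of an object and a constant. Congruent objects receive separate copies of the same tree, which does not affect UCQs. Finally, positive rules apply the role inclusions and evaluate $q$. Statement (iii) holds for $\mathcal J$ iff neither $\bot$ nor a match for $q(\vec a)$ is derived. ∎

### A.6 Effectiveness

Types are concepts of the extension of $\mathcal{SROIQ}$ by Boolean combinations of simple roles. Satisfiability in this logic is decidable (Rudolph, Krötzsch, and Hitzler 2008). With fresh nominals, it can express that a type has no, exactly one, or at least two instances, and that the model is large. The multiplication of types is computable from its description in Section A.2.

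*Proof of Theorem 2.* If all models are closed under squares, then every countermodel satisfies (i), so all four statements of Lemma 7 are equivalent. It remains to compute the TBoxes $\mathcal H(\mathcal J)$.

Such a TBox is determined by the $(k+1)$-types realized in $\mathcal J=\mathcal I^\omega$ and by the hub types. By Fact 3, the $(k+1)$-type of a sequence is the product of the $(k+1)$-types of its coordinates, where a type $u$ that occurs infinitely often contributes $u^\omega$. So the $(k+1)$-types realized in $\mathcal J$ are the products $u_1\cdots u_n\,u^\omega$, with $n\ge0$, of $(k+1)$-types realized in $\mathcal I$.

For an idempotent $g\in\Theta$, the set $X_{U(g)}$ consists of the sequences all of whose coordinates have a type $u$ with $gu=g$. By Lemma 4(b), $g$ is a hub type iff exactly one element of $\mathcal I$ has such a type.

Thus $\mathcal H(\mathcal J)$ can be computed once we know, for each $(k+1)$-type, whether it has no, one, or several instances in $\mathcal I$. There are finitely many such profiles, and we can decide which of them occur in models of $\mathcal T$. ∎

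*Proof of Theorem 3.* Role axioms are preserved under products, and the type of an element determines whether it violates a concept inclusion of $\mathcal T$. Hence $\mathcal T$ fails to be square-closed iff there are types $t,t'$ such that $tt'$ violates a concept inclusion and some large model of $\mathcal T$ realizes both $t$ and $t'$. This amounts to finitely many satisfiability tests. ∎
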